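# On the Exact Convergence Rate of Federated Learning with Randomly Sampled Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains a model on non-iid data while only a random subset of the devices responds in each round. For smooth and strongly convex problems, the best achievable linear rate has been known only up to a constant in the exponent. In this paper, we determine it exactly when one device responds per round. Over all algorithms, all sampling distributions and any amount of local computation, the minimax squared error after $T$ rounds is $(1-1/\tau)^T$ up to a factor independent of $T$, where
$$\tau=\frac12\sum_{k=1}^N\Big(1+\sqrt{1+p_k(1-p_k)(\kappa-1)^2/\kappa}\Big).$$
Here $p_k$ are the device weights and $\kappa$ is the condition number. Two local gradients per round already attain this rate if no weight exceeds $1/3$. We also find the exact rate with one gradient per round, which is the classical setting of randomized incremental gradient methods. When $K=o(\sqrt N)$ equally weighted devices are sampled per round, the optimal speedup is $(1-o(1))K$. The lower bounds come from a worst-case problem whose coordinates form a tree.

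## 1 Introduction

In federated learning, a server fits a model to data that remain on many devices (McMahan et al., 2017). The data are non-iid and unbalanced, and few devices take part in any round. Li et al. (2020) proved an $O(1/T)$ rate for FedAvg under these conditions. They also showed that its learning rate must decay, and called for more efficient methods. Their discussion raises three design questions: how many local steps to take, how many devices to sample, and how to sample them.

Methods with control variates have since replaced the $O(1/T)$ rate by a linear one. Say that a method has *time constant* $n$ if its squared error decays like $(1-1/n)^T$. With $N$ equally weighted devices and one sampled per round, the best time constant has order $N+\sqrt{N\kappa}$ (Woodworth and Srebro, 2016; Allen-Zhu, 2017; Lan and Zhou, 2018).

This order is the same for one local gradient and for unlimited local computation. The upper and lower bounds on the error still differ by a factor exponential in $T$. They do not tell us whether local steps help at all, which sampling distribution is best, or whether any given method is optimal.

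For a single function, exact answers are available (Drori, 2017; Drori and Taylor, 2022). Those worst-case functions are fitted to one sequence of oracle calls. Under random sampling the problem is fixed before the devices are drawn, so one problem has to be worst on average over exponentially many sequences. We construct such a problem.

**Notation.** There are $N\ge2$ devices with weights $p_k>0$ summing to one, and $p_{\min}=\min_kp_k$. We write $T$ for the number of rounds and $K\le N$ for the number of devices per round. A sampled device may evaluate $E$ gradients in a round.

**Contributions.** Table 1 compares our results with earlier ones.

- Theorem 1 gives the exact minimax rate with unlimited local computation, for all $N$, $\kappa$ and $p_k$. It also identifies the optimal sampling distribution.
- Theorem 2 gives an exactly optimal method for $E=1$. It also shows that $E=2$ is as good as $E=\infty$ when all $p_k\le1/3$.
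- Theorem 3 treats $K>1$. The rate is exact for fixed cohorts. For uniform subsets it is sharp to a factor $1+O(K/\sqrt N)$.

The lower bounds hold for all randomized algorithms, with no span assumption and no limit on message size. To our knowledge, these are the first exact minimax rates for finite sums with randomly sampled components.

*Table 1: Leading term of the time constant for equal weights, $K=1$ and $\kappa\gg N\gg1$.*

| Paper | Local work | Time constant |
|---|---|---|
| Lan and Zhou (2018), span methods | one gradient | $\ge\sqrt{N\kappa}/4$ |
| Lan and Zhou (2018); Allen-Zhu (2017) | gradients | $O(\sqrt{N\kappa})$ |
| Woodworth and Srebro (2016) | proximal step | $\Omega(\sqrt{N\kappa})$ |
| Defazio (2016) | proximal step | $\le\sqrt{N\kappa}$ |
| Zhou et al. (2020) | proximal step | $\le\sqrt{N\kappa}/2$ |
| This paper | $E=1$ | $=\sqrt{N\kappa/3}$ |
| This paper | any $E\ge2$ | $=\sqrt{N\kappa}/2$ |

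**Paper organization.** Section 2 describes the model and the methods. Section 3 states the rates, and Section 4 presents the lower bound. Section 5 reviews earlier work. The proofs are in the appendices.

## 2 Federated Optimization with Sampled Devices

**Problem formulation.** We seek the minimizer $w^*$ of
$$F(w)=\sum_{k=1}^Np_kF_k(w),\qquad w\in\mathbb R^d,$$
where only device $k$ can evaluate $F_k$. Each $F_k$ is $L$-smooth and $\mu$-strongly convex. Put $\kappa=L/\mu$ and $\nu=\kappa-1$. By translation, the initial model is $0$.

**Device participation.** In round $t$, a random set $\mathcal S_t\subseteq[N]$ is active. Each active device receives everything the server knows. It makes at most $E$ adaptive queries to $(F_k,\nabla F_k)$ and reports all the answers. After $T$ rounds the server outputs $w_T$. An *algorithm* is any randomized rule for choosing the queries and the output. A *scheme* is the distribution of $\mathcal S_t$, and $\pi_k=\mathbb P(k\in\mathcal S_t)$.

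**Algorithm description.** Let
$$\phi_k(x)=\frac{F_k(x)-\frac\mu2\|x\|^2}{L-\mu},\qquad G_k=\nabla\phi_k.$$
Then $\phi_k$ is convex and $1$-smooth, and $w^*=-\nu\sum_kp_kG_k(w^*)$. Our methods keep an estimate $z_k$ of $G_k(w^*)$, initially zero. The current model is always $w=-\nu\sum_kp_kz_k$. Define
$$P_k=1+\nu p_k,\qquad R_k=1-\frac{\nu p_k}{\kappa},\qquad U_k=\sqrt{P_k/R_k},$$
$$\tau_k=\frac{1+\sqrt{P_kR_k}}2,\qquad \tilde\tau_k=\frac{1+\sqrt{1+P_k(4-R_k)}}{4-R_k},\qquad \tau=\sum_k\tau_k,\qquad\tilde\tau=\sum_k\tilde\tau_k.$$
Since $P_kR_k=1+p_k(1-p_k)\nu^2/\kappa$, this is the $\tau$ of the abstract.

The active device $k$ uses two operations.

- *Query$(\theta)$.* Evaluate $G_k$ at $x=z_k+\theta(w-z_k)+(1-\theta)u_k$, and then set $u_k\leftarrow x-G_k(x)$. The local vector $u_k$ starts at $-G_k(0)$.
- *Update$(\delta,\omega)$.* With $\xi=G_k(x)-z_k$, set $z_l\leftarrow z_l+v_l\xi$ for all $l$, where
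$$v_l=\tfrac12\big((\omega+\delta)\mathbf 1_{l=k}-(1-R_k)\omega\big).\tag{1}$$

We name the methods by the number of gradients they use.

- **Method $\infty$.** Let $x$ minimize $\phi_k(x)-\langle z_k,x\rangle+\frac{\|x-w\|^2}{2(U_k-1)}$. Run Update$(1/\tau_k,U_k/\tau_k)$.
- **Method 1.** Run Query$(1/\tilde\tau_k)$ and Update$(1/\tilde\tau_k,1)$.
- **Method 2.** Run Query$(1/U_k)$ and Update$(1/\tau_k,U_k/\tau_k)$. Then run Query$(\delta'_k)$ and Update$(\delta'_k,1)$, where $\delta_k'=(U_k/\tau_k-1)/(U_k-1)$.

Method $\infty$ is a retuned and slightly over-relaxed Point-SAGA (Defazio, 2016).

**Communication cost.** The second term of (1) is common to all devices, so the server stores its accumulated effect once. Only the active device communicates. It exchanges a constant number of vectors per round.

## 3 Convergence Analysis in the Non-iid Setting

### 3.1 Notation and Assumptions

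**Assumption 1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $L>\mu>0$.

**Assumption 2.** The sets $\mathcal S_1,\mathcal S_2,\dots$ are iid. They are independent of the objectives and of the algorithm's own randomness.

Both assumptions are in force throughout. We assume neither bounded gradients nor similarity between devices.

**Quantifying heterogeneity.** We measure the size of a problem by
$$D^2=\|w^*\|^2+\frac1{L\mu}\sum_kp_k\|\nabla F_k(w^*)\|^2.$$
Smoothness gives $D^2\le\|w^*\|^2+2\Gamma/\mu$, where $\Gamma=\min F-\sum_kp_k\min F_k$ is the heterogeneity measure of Li et al. (2020).

**The minimax rate.** For a given scheme, let
$$\mathcal E_T(E)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems with }D\le1}\mathbb E\|w_T-w^*\|^2,\qquad \mathcal E_T(\infty)=\inf_E\mathcal E_T(E).$$
The optimal time constant $n^*(E)$ is defined by $\limsup_T\mathcal E_T(E)^{1/T}=1-1/n^*(E)$.

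### 3.2 Convergence Result: One Device per Round

**Theorem 1.**

(a) If one device is drawn per round with $\pi_k=\tau_k/\tau$, then Method $\infty$ satisfies
$$\mathbb E\|w_T-w^*\|^2\le(1-1/\tau)^TD^2.$$

(b) Every scheme with $\mathbb E|\mathcal S_t|\le K$ satisfies
$$\mathcal E_T(\infty)\ge\tfrac12p_{\min}(1-K/\tau)^T.$$

Hence $n^*(\infty)=\tau$ for the scheme in (a), and no scheme that uses one device per round on average is faster.

**Theorem 2.** Suppose one device is drawn per round.

(a) If $\pi_k=\tilde\tau_k/\tilde\tau$, then Method 1 satisfies $\mathbb E\|w_T-w^*\|^2\le\kappa(1-1/\tilde\tau)^TD^2$, and $n^*(1)=\tilde\tau$. For equal weights this is uniform sampling, and no other sampling distribution is faster.

(b) If $\max_kp_k\le1/3$ and $\pi_k=\tau_k/\tau$, then Method 2 satisfies $\mathbb E\|w_T-w^*\|^2\le\kappa(1-1/\tau)^TD^2$, and $n^*(E)=\tau$ for every $E\ge2$.

### 3.3 Convergence Result: Several Devices per Round

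**Theorem 3.**

(a) Let $p_k=1/N$, and let $\mathcal S_t$ be a uniform subset of size $K$. Then
$$\max\Big\{\frac\tau K,\frac{\sqrt\kappa}5\Big\}\le n^*(\infty)\le\frac\tau K+2\sqrt\kappa\le\frac\tau K\Big(1+\frac{4K}{\sqrt{N-1}}\Big).$$

(b) Partition the devices into cohorts, each of total weight at most $1/2$. Compute $\tau_j$ and $\tau$ from the cohort weights. If one cohort is active per round, and cohort $j$ has probability $\tau_j/\tau$, then $n^*(\infty)=\tau$.

The sampling in (a) is that of Scheme II in Li et al. (2020).

### 3.4 Discussions

**Choice of $E$.** For equal weights and $\kappa\gg N\gg1$, the second local gradient improves the time constant by the factor $2/\sqrt3$. Further gradients do not improve it at all. For example, $N=100$ and $\kappa=10^4$ give $n^*(1)\approx613$ and $n^*(2)=n^*(\infty)\approx550$. A worst-case gain from longer local training therefore needs an additional ingredient, such as gradient noise or similarity of the data.

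**Choice of $K$.** The FedAvg bound of Li et al. (2020) improves little with $K$. The optimal rate has a full linear speedup as long as $K\ll\sqrt N$. The way the devices are drawn matters. For $K\ll\sqrt N$ and $\kappa\gg N$, uniform subsets give a time constant of about $\sqrt{N\kappa}/(2K)$. Fixed cohorts of size $K$ have the same $\pi_k$, but give about $\sqrt{N\kappa}/(2\sqrt K)$.

**Choice of sampling schemes.** For $K=1$ and $E=\infty$, Theorem 4 below shows that $\pi_k\propto\tau_k$ is the only optimal choice. It is nearly uniform when all $\kappa p_k$ are small. It is nearly proportional to $\sqrt{p_k(1-p_k)}$ when $\kappa$ is large. On unbalanced data, both uniform sampling and sampling proportional to $p_k$ are in general suboptimal.

## 4 Optimality of the Rates

All our lower bounds follow from one statement.

**Theorem 4.** Let $\beta_k=2-(R_k+1/\tilde\tau_k)/2$. For every scheme and every $T$,
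$$\mathcal E_T(\infty)\ge\frac{p_{\min}}2\Big(1-\frac{\sum_k\tau_k}{\sum_k\tau_k^2/\pi_k}\Big)^T,\qquad
\mathcal E_T(1)\ge\frac{p_{\min}}2\Big(1-\frac{\sum_k\beta_k\tilde\tau_k}{\sum_k\beta_k\tilde\tau_k^2/\pi_k}\Big)^T.$$
The ratios are read as zero if some $\pi_k=0$.

By Cauchy–Schwarz, $\sum_k\tau_k^2/\pi_k\ge\tau^2/\sum_k\pi_k$, with equality only if $\pi_k\propto\tau_k$. This gives Theorem 1(b), the lower bound in Theorem 2(b), and the bound $\tau/K$ in Theorem 3(a). The second ratio equals $1/\tilde\tau$ when $\pi_k=\tilde\tau_k/\tilde\tau$. For equal weights it is at most $\sum_k\pi_k/\tilde\tau$. This gives the lower bounds in Theorem 2(a).

Devices with identical objectives can be simulated by one device with a larger budget. This gives the lower bound in Theorem 3(b). In Theorem 3(a), form two groups with weights in $[1/3,2/3]$ and let both respond in every round. Theorem 4 then gives $n^*(\infty)\ge\frac12\sqrt{1+2\nu^2/(9\kappa)}\ge\sqrt\kappa/5$.

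The usual hard problems, including the tridiagonal example of Li et al. (2020), arrange the coordinates along a path. Ours has one coordinate for each finite *word* over the alphabet $[N]$. Device $k$ couples a word $a$ to its extension $ak$. A coordinate can be discovered only after its letters have been sampled in order. We choose the couplings so that the expected undiscovered mass decays at exactly the rate of our methods.

The branching is needed. Giving each device its own orthogonal copy of the single-function worst case yields only about $\sqrt{N\kappa}/2$ for $E=1$, and local computation solves each copy outright.

## 5 Related Work

SCAFFOLD (Karimireddy et al., 2020) and FedDyn (Acar et al., 2021) remove the bias of FedAvg with control variates. Mishchenko et al. (2022) and Grudzień et al. (2023) obtain accelerated communication from local training. Dai and Yan (2026) study FedDyn with partial participation and discuss its relation to Point-SAGA. Communication lower bounds, sharp at best in order, appear in Arjevani and Shamir (2015), Patel et al. (2024) and, under Hessian similarity, Wang (2026).

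The closest upper bound is that of Zhou et al. (2020). Their variant of Point-SAGA already reaches the leading term $\sqrt{N\kappa}/2$. Theorem 1 shows that this term cannot be improved, and gives the exact rate for all parameters. The per-device momentum in our Query operation follows Lan and Zhou (2018). Square-root sampling appears in Allen-Zhu et al. (2016). The method behind Theorem 3(a) combines a SAGA-type table with the extrapolation of Chambolle and Pock (2011). Linear speedup up to $K\approx\sqrt N$ was known in order of magnitude (Allen-Zhu, 2017).

The closest lower bounds are those of Lan and Zhou (2018) and Han et al. (2024), who also assume iid indices. Woodworth and Srebro (2016) allow adaptively chosen indices and obtain the order of the complexity. We use their random-rotation argument. We also use smoothed maxima of affine functions, as in Guzmán and Nemirovski (2015) and Drori (2017).

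Exactly optimal methods for one function are due to Kim and Fessler (2016), Van Scoy et al. (2018) and Taylor and Drori (2023); see also Grimmer et al. (2026). The potential $H_k$ in Appendix A comes from this line of work. Setting $N=1$ in the formula for $\tilde\tau$ recovers the known optimal factor $(1-1/\sqrt\kappa)^2$.

## 6 Conclusion

We have determined the best linear rate of federated optimization with one sampled device or cohort per round, along with methods and sampling distributions that attain it. The results concern exact gradients, high dimension and independent rounds. For uniform subsets of size $K>1$, we determine the time constant only up to an additive $2\sqrt\kappa$. Closing this gap remains open, as does finding the exact rate for adaptively chosen devices.

## A Proofs of the Upper Bounds in Theorems 1 and 2

### A.1 Additional Notation

Let $y_k=G_k(w^*)$, $e_k=y_k-z_k$ and $\bar e=\sum_kp_ke_k$, so that $w-w^*=\nu\bar e$. Define
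$$m_k(e)=e_k+\nu\bar e,\qquad Q_k(e)=\langle e_k,m_k(e)\rangle,\qquad Q(e)=\sum_kp_kQ_k(e)=\sum_kp_k\|e_k\|^2+\nu\|\bar e\|^2.$$
We use the same notation for tuples of scalars. The vectors $h_k=(L-\mu)z_k+\mu w$ have weighted mean zero, as do the $\nabla F_k(w^*)$. Expanding the squares gives
$$\frac{\nu^2}\kappa Q(e)=\|w-w^*\|^2+\frac1{L\mu}\sum_kp_k\|h_k-\nabla F_k(w^*)\|^2.\tag{2}$$
Initially the right side equals $D^2$.

Let $H_k(x)=\phi_k(x)-\phi_k(w^*)-\langle y_k,x-w^*\rangle-\frac12\|G_k(x)-y_k\|^2$. A convex $1$-smooth function satisfies
$$\phi_k(x')\ge\phi_k(x)+\langle G_k(x),x'-x\rangle+\tfrac12\|G_k(x')-G_k(x)\|^2.$$
This rearranges to
$$H_k(x)-H_k(x')\le\big\langle G_k(x)-y_k,\ (x-G_k(x))-(x'-G_k(x'))\big\rangle.\tag{3}$$
Taking $x=w^*$ shows $H_k\ge0$, and smoothness gives $H_k(0)\le\|w^*\|^2/2$. Written without an argument, $H_k$ is the value at the device's latest query point, initially $0$.

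Below, $k$ is the active device, and we drop it from $p,P,R,U$. A prime on $e$, $Q$, $H$ or $\Psi$ denotes the value after an operation.

### A.2 Key Lemmas

**Lemma 1 (One update).** The vector $v$ in (1) satisfies
$$v_k=\frac{R\omega+\delta}2,\qquad m_k(v)=\frac{\omega+P\delta}2,\qquad m_l(v)=\frac{\nu p\delta}2\quad(l\ne k),$$
$$Q(v)=\frac p2\big(\omega v_k+\delta m_k(v)\big)=\frac p4\big(R\omega^2+2\omega\delta+P\delta^2\big).$$
If
$$R\omega^2+2\omega\delta+P\delta^2\le4\omega,\tag{4}$$
then Update$(\delta,\omega)$ gives
$$Q'\le Q-p\delta Q_k+p\langle e_k-\xi,\ \delta m_k(e)-\omega\xi\rangle.$$

Condition (4) holds with equality for $(\delta,\omega)=(1/\tau_k,U/\tau_k)$, and then $v_k=1$ and $m_k(v)=U$. It also holds with equality for $(\delta,\omega)=(1/\tilde\tau_k,1)$. In both cases $0<\delta<1$, because $PR>1$ and $P+R>2$.

**Lemma 2 (One query).** For $\theta\in[0,1]$, Query$(\theta)$ gives
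$$H_k'\le(1-\theta)H_k-\langle e_k-\xi,\ \theta m_k(e)-\xi\rangle.$$

**Lemma 3 (The second local step).** If $p\le1/3$, then $\delta'_k\in[0,1]$ and $(\delta_k',1)$ satisfies (4).

### A.3 Completing the Proofs

**Method $\infty$.** Let $\delta=1/\tau_k$. The local solution satisfies $x=w-(U-1)\xi$. Hence
$$(x-G_k(x))-(w^*-y_k)=m_k(e)-U\xi.$$
Since $G_k(x)-y_k=\xi-e_k$ and $H_k(x)\ge0$, inequality (3) with $x'=w^*$ gives $\langle e_k-\xi,m_k(e)-U\xi\rangle\le0$. Lemma 1 yields $Q'\le Q-p_kQ_k/\tau_k$. Averaging with probabilities $\tau_k/\tau$ gives $\mathbb EQ'\le(1-1/\tau)Q$. Theorem 1(a) follows from (2).

The local problem is smooth and strongly convex, so gradient descent solves it at a linear rate. For fixed $T$, all iterates are $O(D)$ and depend on the local errors in a Lipschitz way, uniformly in the problem and the dimension. Letting $E\to\infty$ gives $\mathcal E_T(\infty)\le(1-1/\tau)^T$.

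**Method 1.** Put $\Psi_k=Q_k+H_k$ and $\Psi=\sum_kp_k\Psi_k\ge Q$. Suppose $\delta\in[0,1]$ and $(\delta,1)$ satisfies (4). Adding $p$ times Lemma 2 to Lemma 1 shows that Query$(\delta)$ followed by Update$(\delta,1)$ gives
$$\Psi'\le\Psi-p\delta\Psi_k.\tag{5}$$
With $\delta=1/\tilde\tau_k$, averaging gives $\mathbb E\Psi'\le(1-1/\tilde\tau)\Psi$. Initially
$$\frac{\nu^2}\kappa\Psi\le\Big(1+\frac{\nu^2}{2\kappa}\Big)D^2\le\kappa D^2.$$
This proves the upper bound in Theorem 2(a).

**Method 2.** Let $\delta=1/\tau_k$ and $\delta'=\delta'_k$. The first update has $v_k=1$ and $m_k(v)=U$, so $Q_k'=\langle e_k-\xi,m_k(e)-U\xi\rangle$. Lemmas 1 and 2 become
$$Q'\le Q-p\delta Q_k+p\delta Q_k',\qquad H_k'\le(1-1/U)H_k-Q_k'/U.$$
The definition of $\delta'$ gives $(1-\delta')(1-1/U)=1-\delta$ and $(1-\delta')/U=\delta-\delta'$. Add $p(1-\delta')$ times the second inequality to the first:
$$\Psi'-p\delta'\Psi_k'\le\Psi-p\delta\Psi_k.$$
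By Lemma 3 and (5), the potential after the second step is at most the left side. Averaging as before proves the upper bound in Theorem 2(b).

**Initialization.** Methods 1 and 2 need the vectors $G_k(0)$. To stay within the budget, spend the first visit to each device on this gradient. Start the method at the time $T_0$ when all devices have been visited.

Let $\lambda$ be the method's contraction factor. In both cases $\pi_k>1-\lambda$, so
$$\mathbb E\lambda^{-T_0}\le\sum_k\frac{\pi_k}{\pi_k-(1-\lambda)}<\infty.$$
The error is at most $\kappa D^2\,\mathbb E\lambda^{T-T_0}$, and the time constant is unchanged. ∎

### A.4 Deferred Proofs of Key Lemmas

*Proof of Lemma 1.* Since $1-R=\nu p/\kappa$, we have $\bar v=\frac p2(\delta+\omega/\kappa)$. Therefore $2m_l(v)=(\omega+\delta)\mathbf 1_{l=k}+\nu p\delta$. For every $e$ it follows that
$$2\sum_lp_lm_l(v)e_l=p\big(\omega e_k+\delta m_k(e)\big).$$
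Taking $e=v$ gives the formula for $Q(v)$, so (4) says $Q(v)\le p\omega$. As $e'_l=e_l-v_l\xi$,
$$Q'=Q-p\langle\xi,\omega e_k+\delta m_k(e)\rangle+Q(v)\|\xi\|^2.$$
Replacing $Q(v)$ by $p\omega$ and regrouping gives the claim. ∎

*Proof of Lemma 2.* Average (3) over two choices of $x'$: the previous query point with weight $1-\theta$, and $w^*$ with weight $\theta$. The second argument of the inner product becomes
$$x-G_k(x)-(1-\theta)u_k-\theta(w^*-y_k)=\theta m_k(e)-\xi.\qquad∎$$

*Proof of Lemma 3.* Put
$$\varepsilon=1-R\le\tfrac13,\qquad r=\sqrt{PR}>1,\qquad x=\frac r{r+1}\in[\tfrac12,1],\qquad b=\frac{r-1}{r-1+\varepsilon}\in(0,1).$$
Using $U=r/R$ and $1/\tau_k=2/(1+r)$, we obtain $\delta'=1-bx\in[0,1]$ and $r\delta'=1+b(x+\varepsilon-1)$. Since $P=r^2/R$, the left side of (4) is
$$f(b)=\frac{(1+b(x+\varepsilon-1))^2}{1-\varepsilon}+3-\varepsilon-2bx.$$
Regard $f$ as a convex function of $b$, with $x$ and $\varepsilon$ fixed. We have $f(0)=4+\varepsilon^2/(1-\varepsilon)\le4+\frac32\varepsilon^2$. The value $f(1)$ is convex in $x$, and checking $x=\frac12$ and $x=1$ gives $f(1)\le\frac{10}3$. Thus
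$$f(b)-4\le\tfrac32(1-b)\varepsilon^2-\tfrac23b=\tfrac32b\Big(\frac{\varepsilon^3}{r-1}-\frac49\Big).$$
If $r>5/3$, then $\varepsilon^3/(r-1)\le1/18$. Otherwise, use $r^2-1=(1-p)\nu\varepsilon\ge2\varepsilon^2$ to get $\varepsilon^3/(r-1)\le\varepsilon(r+1)/2\le4/9$. In both cases $f(b)\le4$. ∎

## B Proofs of the Upper Bounds in Theorem 3

### B.1 Uniform Subsets

The notation in this subsection is local, and bars denote averages over all devices. Set
$$m=\frac NK,\qquad n_1=\frac m2\Big(1+\sqrt{1+\nu/N}\Big),\qquad n=n_1+1+\sqrt\nu,\qquad\gamma=\frac1n,\qquad\lambda=1-\gamma,\qquad\pi=\frac1m,$$
$$\eta=\frac{\nu\gamma}{2\lambda},\qquad\theta=\sqrt{\lambda(\pi-\gamma)},\qquad A=\frac{\eta(1+\theta)}{\lambda K},\qquad B=\eta\lambda\Big(1+\frac{1+1/\theta}K\Big),\qquad C=\frac{A\lambda}{\pi-\gamma}.$$

**The method.** The state is $(w,h_k,g_k)$, initially zero. In each round, $g_k'=G_k(x_k)$ is defined for every device by the proximal equation
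$$x_k=w-Ad_k-Bf_k,\qquad d_k=g_k'-h_k,\qquad f_k=g_k'-g_k.$$
An inactive device postpones this computation until it is next sampled. Active devices set $h_k'=g_k'$, and the others keep $h_k'=h_k$. The server sets
$$\Big(1+\frac\eta\nu\Big)w'=w-\eta\Big(\bar h+\frac1K\sum_{k\in\mathcal S}(d_k+\lambda f_k)\Big).$$

**A parameter inequality.** We claim that
$$\frac{C\pi+B}\lambda-A-B=\frac{\nu}{2n(n-1)}\Big(1+\frac{(1+1/\theta)^2}K\Big)\le2.\tag{6}$$
The equality is a substitution. For the inequality it suffices that $2+1/(\theta\sqrt K)\le2\sqrt{n(n-1)/\nu}$. Multiply by $\frac12\sqrt{\nu(n-1)/n}$ and use $n_1(n_1-m)=\nu m/(4K)$. It then suffices that
$$\sqrt\nu+\sqrt{\frac n{n-m}}\sqrt{n_1(n_1-m)}\le n-1.$$
This holds because $n/(n-m)\le n_1/(n_1-m)$.

**Contraction.** Subtract $w^*$ from $w$ and $x_k$, and subtract $y_k$ from $h_k$ and $g_k$. The linear recursions keep their form. Cocoercivity gives $\langle g_k',x_k\rangle\ge\|g_k'\|^2$, that is,
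$$2\langle g_k',w\rangle\ge(2+A+B)\|g_k'\|^2-A\|h_k\|^2-B\|g_k\|^2+A\|d_k\|^2+B\|f_k\|^2.$$
Let
$$Y=\frac1N\sum_k\big(C\|h_k\|^2+B\|g_k\|^2\big),\qquad J=\frac1N\sum_k\big(A\|d_k\|^2+B\|f_k\|^2\big).$$
Using $C(1-\pi)/\lambda=C-A$ and (6), we get
$$\mathbb EY'\le\lambda Y+2\lambda\langle\bar g',w\rangle-\lambda J.\tag{7}$$

Write the server step as $w'-w=-\eta(\bar g'+\zeta+w'/\nu)$. Then $\mathbb E\zeta=\lambda\bar f$. The variance bound for sampling without replacement, followed by Young's inequality with parameter $\theta$, gives
$$\eta\,\mathbb E\|\zeta\|^2\le\eta\lambda^2\|\bar f\|^2+\frac\eta{KN}\sum_k\|d_k+\lambda f_k\|^2\le\lambda J.$$
Take the inner product of the server step with $2w'/\eta$. Use $1+2\eta/\nu=1/\lambda$ and $-2\langle\zeta,w'-w\rangle\le\eta\|\zeta\|^2+\|w'-w\|^2/\eta$. This yields
$$\frac{\|w'\|^2}{\lambda\eta}+2\langle\bar g',w'\rangle\le\frac{\|w\|^2}\eta-2\langle\zeta,w\rangle+\eta\|\zeta\|^2.\tag{8}$$

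Adding (7) to the expectation of (8) shows that
$$\Phi=\frac{\|w\|^2}{\lambda\eta}+2\langle\bar g,w\rangle+Y\qquad\text{satisfies}\qquad\mathbb E\Phi'\le\lambda\Phi.$$
Since $B\ge\lambda\eta(1+1/K)$, we have $\Phi\ge\|w\|^2/(\lambda\eta(K+1))$. Initially $\Phi$ is at most $D^2$ times a constant depending on $N,K,\kappa$. Approximating the local solves as in A.3 gives $n^*(\infty)\le n$.

Finally, $n_1-\tau/K=\frac m2\sqrt P(1-\sqrt R)\le\sqrt\kappa/2$ and $1+\sqrt\nu\le\sqrt{2\kappa}$. Hence $n\le\tau/K+2\sqrt\kappa$. The last inequality of Theorem 3(a) follows from $4\tau^2\ge N^2PR\ge(N-1)\kappa$. ∎

### B.2 Cohorts

Compute $P,R,U$ from the weight $p$ of the active cohort $j$. Put $\delta=1/\tau_j$ and $\omega=\delta U$. Each member solves the local problem of Method $\infty$ with this $U$ and obtains $\xi_k$. Let $\bar\xi$ be the weighted mean over the cohort. Add $\frac12(\omega+\delta)\xi_k$ to each active $z_k$, and subtract $\frac12(1-R)\omega\bar\xi$ from every $z_l$.

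Split $e_k$ and $\xi_k$ into cohort means and deviations $\hat e_k,\hat\xi_k$. The quadratic forms in Lemma 1 split accordingly, and the lemma applies to the means. For the deviations we need
$$\big\|\hat e_k-\tfrac12(\omega+\delta)\hat\xi_k\big\|^2\le(1-\delta)\|\hat e_k\|^2+\langle\hat e_k-\hat\xi_k,\ \delta\hat e_k-\omega\hat\xi_k\rangle.$$
This reduces to $(\omega+\delta)^2\le4\omega$. Equality in (4) gives $(\omega+\delta)^2-4\omega=(1-R)\delta^2(U^2-\kappa)$, which is nonpositive when $p\le1/2$.

Applying (3) to each member as in A.3, we obtain $Q'\le Q-\delta\sum_{k\text{ active}}p_kQ_k$. Hence $\mathbb EQ'\le(1-1/\tau)Q$. ∎

## C The Example in Section 4

### C.1 Detail of the Example

We treat the two bounds of Theorem 4 together.

- In *Case $\infty$*, the budget $E$ is any finite number and $(\delta_k,\omega_k)=(1/\tau_k,U_k/\tau_k)$.
- In *Case 1*, $E=1$ and $(\delta_k,\omega_k)=(1/\tilde\tau_k,1)$.

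Let $v^k$ be the vector (1) for device $k$. Put $s_k=v^k_k$ and $V_k=m_k(v^k)$. We have $s_k=1$ in Case $\infty$, and $s_k=2-\beta_k<1$ in Case 1. Lemma 1 and equality in (4) give
$$Q(v^k)=p_k\omega_k,\qquad \delta_kV_k=\omega_k(2-s_k)=\omega_k+1-s_k.\tag{9}$$
Also $V_k>1$, since $V_k=U_k$ in Case $\infty$ and $\delta_kV_k>1$ in Case 1.

For $l\ne k$, let
$$\sigma_k=-v^k_l\,m_l(v^k)=\frac{\nu^2p_k^2\omega_k\delta_k}{4\kappa}.$$
Writing $Q(v^k)=\sum_lp_lv^k_lm_l(v^k)$ gives
$$(1-p_k)\sigma_k/p_k=s_kV_k-\omega_k.\tag{10}$$

**Words and masses.** A *word* is a nonempty finite sequence of elements of $[N]$. Its *type* is its last letter. The word $a$ is the *parent* of $ak$, and one-letter words are *roots*. A word $a$ of type $j$ has an amplitude $\xi_a\ge0$ and a mass $W_a=p_jV_j\xi_a^2$. We write $\delta_a=\delta_j$.

The root masses form a probability vector $X_0$, chosen in Lemma 5. The remaining amplitudes are defined, for $a$ of type $j$, by
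$$V_k\xi_{ak}^2=\begin{cases}\sigma_j\xi_a^2,&k\ne j,\\(1-s_j)(V_j-1)\xi_a^2,&k=j.\end{cases}\tag{11}$$

**Links.** Let $(o_a)$ be orthonormal vectors indexed by words. For a root $k$, put $\Delta_k=\xi_ko_k$ and $c_k=0$. For $a$ of type $j$, put
$$\Delta_{ak}=\xi_{ak}o_{ak}+(v^j_k-\mathbf 1_{k=j})\xi_ao_a,\qquad c_{ak}=\mathbf 1_{k=j}(1-s_j)\xi_a^2.$$
Device $k$ owns the links $\Delta_a$ of type $k$. Define
$$y_k=\sum_{a\text{ of type }k}\Delta_a,\qquad w^\circ=-\nu\sum_kp_ky_k.$$
These series converge by Lemma 4.

For $a$ of type $j$, the $o_a$-coordinate of $y_k$ is $v^j_k\xi_a$. That of $w^\circ-y_k$ is $-m_k(v^j)\xi_a$. Therefore (11) gives
$$\langle\Delta_{ak},\,w^\circ-y_k\rangle=c_{ak}.\tag{12}$$
Two distinct links of the same type $k$ are orthogonal unless they are $\Delta_a$ and $\Delta_{ak}$. In that case
$$\langle\Delta_a,\Delta_{ak}\rangle=-c_{ak}.\tag{13}$$

**Local objectives.** Fix a depth $n>T$ and a tolerance $\varrho\in(0,1)$. Keep only words of length at most $n$. The words of type $k$ split into *chains* $ak,akk,akkk,\dots$, where $a$ is empty or has a type other than $k$. To a chain $a_1,a_2,\dots$ associate the function
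$$z\mapsto\max_i\ \sum_{i'=1}^{i}\big(\langle\Delta_{a_{i'}},z\rangle-c_{a_{i'}}-\varrho\big).$$
The maximum is over $i\ge1$ for the chain that starts at the root, and over $i\ge0$ for the other chains.

Let $\psi_k$ be the sum of these functions over the chains of type $k$. Put $M=1+\sum_{|a|\le n}\|\Delta_a\|$ and
$$\chi_k(z)=\max\{\psi_k(z),\,M\|z\|-1/\varrho\},\qquad\phi_k(x)=\min_z\Big\{\chi_k(z)+\tfrac12\|x-z\|^2\Big\}.$$
The Moreau envelope $\phi_k$ is convex and $1$-smooth. Its gradient is $x-z$, where $z$ is the minimizing point. Hence $F_k=\frac\mu2\|\cdot\|^2+(L-\mu)\phi_k$ satisfies Assumption 1.

### C.2 Some Properties of the Example

**Lemma 4 (Mass of the solution).** The sum of $\delta_bW_b$ over a word $a$ and all its extensions $b$ equals $W_a$. Moreover,
$$Q(y)\le1,\qquad\langle w^\circ,o_a\rangle^2\ge\frac{\nu^2}\kappa\cdot\frac{p_{\min}}2\,\delta_aW_a.$$
If we let $\varrho\to0$ and then $n\to\infty$, we have $w^*\to w^\circ$ and $D^2\to\nu^2Q(y)/\kappa$.

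*Proof.* For $a$ of type $j$, equations (9)–(11) give
$$\sum_kW_{ak}=\frac{(1-p_j)\sigma_j/p_j+(1-s_j)(V_j-1)}{V_j}\,W_a=(1-\delta_j)W_a.$$
Telescoping proves the first claim. In particular $\sum_a\delta_aW_a=1$.

Evaluate $Q$ one coordinate at a time. A word $a$ of type $j$ contributes $p_j\omega_j\xi_a^2=\delta_aW_a/(2-s_j)$ to $Q(y)$. Hence $Q(y)\le1$. Since $\kappa\delta_j+\omega_j\ge P_j\delta_j+\omega_j=2V_j$,
$$\langle w^\circ,o_a\rangle^2=\frac{\nu^2p_j^2}4\Big(\delta_j+\frac{\omega_j}\kappa\Big)^2\xi_a^2\ge\frac{\nu^2p_j}{2\kappa}\delta_aW_a.$$

For the limit, first set $\varrho=0$ and omit the radial term. By (12), all pieces of each chain are equal at $w^\circ-y_k$. Thus $y_k^n$, the sum of the links of type $k$ and length at most $n$, is a subgradient there. It follows that $G_k(w^\circ-y_k+y_k^n)=y_k^n$, and so
$$\|G_k(w^\circ)-y_k\|\le2\|y_k-y_k^n\|\to0.$$
For fixed $n$, the function $\chi_k$ converges to this unperturbed function uniformly on bounded sets as $\varrho\to0$. Hence $G_k(w^\circ)$ converges as well. In the stated limit, $\nabla F(w^\circ)\to0$. Strong convexity and smoothness give $w^*\to w^\circ$ and $G_k(w^*)\to y_k$. Now apply (2) with $z_k=0$. ∎

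Let $Z$ be a set of words closed under taking parents. Define $Z^k=Z\cup\{k\}\cup\{ak:a\in Z\}$. The *discovered* words are given by
$$Z_0=\emptyset,\qquad Z_t=Z_{t-1}\cup\bigcup_{k\in\mathcal S_t}Z_{t-1}^k.$$

**Lemma 5 (Undiscovered mass).** The root masses can be chosen so that
$$\mathbb E\sum_{a\notin Z_T}\delta_aW_a\ge(1-\gamma)^T,\qquad\gamma=\frac{\sum_j(2-s_j)/\delta_j}{\sum_j(2-s_j)/(\delta_j^2\pi_j)}.$$

*Proof.* If some $\pi_j=0$, put all the mass on the root $j$. Assume from now on that all $\pi_j>0$.

Call an undiscovered word a *frontier word* if it is a root or its parent is discovered. Let the row vector $X_t$ record the total mass of the frontier words of each type after round $t$. By Lemma 4, the sum in the statement equals $X_T\mathbf 1$.

In one round, each frontier word whose type is active is replaced by its children. By Assumption 2, $\mathbb EX_{t+1}=(\mathbb EX_t)B$ for a nonnegative matrix $B$ with
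$$B_{jk}=\frac{\pi_jp_k\sigma_j}{p_jV_j}\quad(k\ne j),\qquad\sum_kB_{jk}=1-\pi_j\delta_j.$$
Choose
$$X_0(j)\ \propto\ \frac{p_j^2V_j}{\sigma_j\pi_j}\ \propto\ \frac{2-s_j}{\delta_j^2\pi_j}.$$
Then $X_0(j)B_{jk}$ is symmetric in $j,k$, and $X_0B\mathbf 1=1-\gamma$.

Mulholland and Smith (1959) proved that $\langle x,A^ix\rangle\ge\langle x,Ax\rangle^i$ for every entrywise nonnegative symmetric matrix $A$, nonnegative unit vector $x$ and integer $i\ge1$. Apply this with $A_{jk}=\sqrt{X_0(j)/X_0(k)}\,B_{jk}$, $x_j=\sqrt{X_0(j)}$ and $i=T$. It gives $\mathbb EX_T\mathbf 1\ge(1-\gamma)^T$. ∎

Let $\chi_k^Z$ and $\phi_k^Z$ be obtained by deleting from every chain the links outside $Z^k$, while keeping $M$ fixed. Call the deleted links *hidden*. The truncated functions depend only on the vectors $o_a$ with $a\in Z^k$.

**Lemma 6 (What one query reveals).** Suppose every hidden link satisfies
$$|\langle\Delta_a,x\rangle|\le\frac{\varrho\|x\|}{M+1/\varrho}.\tag{14}$$
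Then $\phi_k$ and $\phi_k^Z$ have the same value and gradient at $x$.

*Proof.* Let $z$ be the minimizing point for $\phi_k^Z(x)$. Since $\chi_k\ge\chi_k^Z$, it suffices to show $\chi_k(z)=\chi_k^Z(z)$. If $\|z\|\ge1/\varrho$, then $\psi_k(z)\le(M-1)\|z\|\le M\|z\|-1/\varrho$, so both values equal the radial term.

Otherwise $\|x\|\le M+1/\varrho$, because $\chi_k^Z$ is $M$-Lipschitz. The radial term is inactive at $z=0$. The optimality condition therefore has the form
$$x=(1+\theta)z+\sum_b\lambda_b\Delta_b,\qquad\theta\ge0,\quad\lambda_b\in[0,1],$$
where $b$ runs over the retained links of type $k$. For a hidden link $a$, equations (13) and (14) give
$$(1+\theta)\langle\Delta_a,z\rangle\le\varrho+c_a.$$
Since $c_a\ge0$, the term $\langle\Delta_a,z\rangle-c_a-\varrho$ is nonpositive. The hidden links form a final segment of each chain, so restoring them changes no maximum at $z$. ∎

### C.3 Proof of Theorem 4

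Fix $T,E,n$ and $\varrho$. Let $(o_a)_{|a|\le n}$ be a uniformly random orthonormal family in $\mathbb R^d$, and let $d_0$ be its size. By rotational symmetry, $w^*$ lies in the span of this family. Its coordinates $w_a^*$ and the number $D$ do not depend on the family or on $d$.

Condition on the sets $\mathcal S_t$ and on the algorithm's random seed. In the *truncated run*, device $k$ answers in round $t$ using $\phi_k^{Z_{t-1}}$. By induction, the server's information after round $t$ depends only on $(o_a)_{a\in Z_t}$.

A hidden link of device $k$ in round $t$ is supported on two words $a$ and $ak$, with $a\notin Z_{t-1}$ and $ak\notin Z_{t-1}^k$.

- In Case 1, the single query depends only on the vectors indexed by $Z_{t-1}$.
- In Case $\infty$, all queries depend only on the vectors indexed by $Z_{t-1}^k$. Here $s_k=1$, so $\Delta_{ak}=0$ if $a$ has type $k$. For a nonzero hidden link we therefore have $a\notin Z_{t-1}^k$.

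In both cases, condition on the vectors that determine a query $x$. A nonzero hidden link $\Delta$ is then uniform on a sphere in a subspace of dimension at least $d-d_0$. Hence
$$\mathbb E\langle\Delta,x\rangle^2\le\frac{\|\Delta\|^2\|x\|^2}{d-d_0}.$$
There are at most $TNE$ queries and $d_0$ links. By Markov's inequality and a union bound, (14) holds throughout the truncated run with probability $1-o(1)$ as $d\to\infty$. This is uniform over algorithms and over the sets $\mathcal S_t$. On that event, Lemma 6 shows that the true run equals the truncated run.

Write $w^*=w^{\rm in}+w^{\rm out}$, where $w^{\rm in}$ contains the coordinates in $Z_T$. In the truncated run, $w_T-w^{\rm in}$ is determined by $(o_a)_{a\in Z_T}$. Let $q$ be its direction, with $q=0$ if it vanishes. Then
$$\|w_T-w^*\|^2\ge\|w^{\rm out}\|^2-\langle q,w^{\rm out}\rangle^2.$$
The last term has expectation at most $\|w^*\|^2/(d-d_0)$. The right side is bounded by $\|w^*\|^2$, so the event on which the two runs differ costs only $o(1)$. Thus every algorithm has
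$$\mathbb E\|w_T-w^*\|^2\ge\mathbb E\sum_{a\notin Z_T}(w_a^*)^2-o(1).$$

The random family is independent of the sampling, so some fixed family attains this bound. Rescale the problem to $D=1$. Let $d\to\infty$, then $\varrho\to0$, and then $n\to\infty$. Lemmas 4 and 5 give
$$\mathcal E_T(E)\ \ge\ \frac{\kappa}{\nu^2}\,\mathbb E\sum_{a\notin Z_T}\langle w^\circ,o_a\rangle^2\ \ge\ \frac{p_{\min}}2(1-\gamma)^T.$$

In Case $\infty$ we have $2-s_j=1$ and $\delta_j=1/\tau_j$, and the bound holds for every finite $E$. In Case 1 we have $2-s_j=\beta_j$ and $\delta_j=1/\tilde\tau_j$. These are the two statements of Theorem 4. ∎
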